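\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf A One-Packet Comfort Guarantee for\\ Packetized Direct Load Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In packetized direct load control (PDLC), an operator flattens the consumption of $N$ air conditioners by letting exactly $m$ of them run in each interval of length $\Delta t$. Zhang and Baillieul guarantee comfort for a packet length that shrinks like $1/N$. This paper determines, in their first-order thermal model, the threshold packet length for all pools with attainable set points and an integer mean demand $m$. Let $b$ be the temperature drop caused by one packet. Four theorems are proved. The first shows that a priority rule follows any fractional plan with integer totals to within $b$ in every room, if it starts on the plan and looks $\ln(N/2)$ time constants ahead. The second shows that comfort is maintained whenever the band extends more than $b$ on each side of the set point. This holds after an explicit finite transient from any initial temperatures, and at all times if the rooms start more than $b$ inside their bands. The third shows that $b$ is optimal in the worst case, and that the look-ahead is nearly optimal for deterministic rules and time-varying plans. The fourth extends the bound to unequal rooms and bounded disturbances. As a by-product, the weighted committee assignment conjecture of Liu and Reis is proved for unimodal weights.
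\end{abstract}

\section{Introduction}
Thermostatic appliances that switch independently of one another create peaks in demand, and these peaks must be covered by reserves. Because a room stores heat, its appliance can run slightly earlier or later with little effect on the occupants. An operator who controls the switches can use this freedom to hold the total consumption constant. Compressors cannot be switched arbitrarily often, so it matters how slowly the operator can act while keeping every room comfortable.

Zhang and Baillieul \cite{ZB} formulated this problem as \emph{packetized direct load control} (PDLC). A packet lets one appliance run for a time $\Delta t$, and a fixed number of packets is issued in each interval. Their main result, Theorem 2 of \cite{ZB}, concerns rooms that start inside their comfort bands with the correct average temperature. It states that the rooms stay there if $\Delta t$ is small enough. For a fixed common set point and band, their bound on $\Delta t$ is of order $1/N$, where $N$ is the number of rooms.

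Related problems have been approached in several ways. Conditions for safe operation under a limit on the number of active loads are given in \cite{NBMP} and \cite{NO1}, where fast switching is permitted. Discrete abstractions are used in \cite{NO2} and \cite{JOM} to compute safe controllers for classes of nearly identical loads, and \cite{JOM} includes lockout times. There, feasibility is decided numerically for each instance. Fractional schedules are rounded in \cite{F} to approximate the minimum peak of a group of heat pumps.

The closest results come from fair scheduling. Tijdeman \cite{T} keeps the cumulative service of each user within one unit of its share when one user is served per round. Baruah, Cohen, Plaxton and Varvel \cite{BCPV} do the same for constant rational shares and $m$ users per round, and call such schedules proportionately fair. A standard summation by parts, as in \cite{SBD}, converts this into a temperature error of at most $2b$, where $b$ is the temperature drop caused by one packet. This is the best general bound that we could derive from the literature. Proportionate fairness alone does not give the bound $b$, because a room gradually forgets old packets (Remark 5). Forgetting amounts to giving the rounds increasing weights. Liu and Reis \cite{LR} treat arbitrary weights with one user per round, and leave several users per round as a conjecture. Two related conjectures of theirs have since been disproved, see \cite{BLRT}.

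Our objective is the optimal worst-case bound for any number of packets per interval. We give a rule that uses exactly the purchased packets and holds every room within $b$ of its reference temperature. The resulting packet length is independent of $N$ and about twice the length certified through proportionate fairness. No longer packet works for all pools. We allow either a finite transient or an initial margin of one packet, and we show that the order $1/N$ is unavoidable without some such allowance. The division of the rooms into three classes, and the lexicographic comparison of strings describing their future, are taken from the PF algorithm of \cite{BCPV}. The new elements are the string, which comes from a simulated thermostat, and the potential function used in the analysis.

Section \ref{setup} lists the assumptions, and Section \ref{model} gives the model and the rule. Transient and steady state operation are treated in Sections \ref{transient} and \ref{steady}. Section \ref{limits} proves the lower bounds, and Section \ref{robust} studies robustness. Section \ref{numbers} compares the guarantees numerically, and Section \ref{end} closes with open questions.

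\section{The PDLC Setup}
\label{setup}
The following assumptions are in force until Section \ref{robust}.

(1) The pool has $N$ rooms with the same time constant $\tau$, temperature gain $T_g$ and rated power. In interval $k=0,1,\dots$, room $i$ is either served ($u_k^i=1$) or not ($u_k^i=0$). The operator observes all temperatures.

(2) The comfort band of room $i$ is $(T_{set}^i-\Delta_2,\,T_{set}^i+\Delta_1)$. The set points may differ. We write $\Delta_0=\min\{\Delta_1,\Delta_2\}$ and assume $0<\Delta_0<T_g$.

(3) A \emph{plan} is an array of fractions $p_k^i\in[0,1]$ whose totals $m_k=\sum_i p_k^i$ are integers. A \emph{schedule} for the plan is a binary array $u_k^i$ with $\sum_i u_k^i=m_k$ for every $k$.

(4) The pool is called \emph{balanced} if the outside temperature $T_{out}$ is constant, the numbers
\begin{equation}
\label{duty}
p^i=\frac{T_{out}-T_{set}^i}{T_g}
\end{equation}
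lie in $[0,1]$, and $m=\sum_i p^i$ is an integer. The condition $p^i\in[0,1]$ says that the set point of room $i$ is attainable, and $m$ is the number of packets used in \cite{ZB}. For a balanced pool we always take the plan $p_k^i=p^i$.

\section{Thermal Model and Allocation Rule}
\label{model}
As in \cite{ZB}, each room follows the model $\tau\dot T=T_{out}-T-T_gu$ of \cite{IS}. With the outside temperature constant on each interval, sampling gives
\begin{equation}
\label{DT}
T_{k+1}^i=qT_k^i+aT_{out,k}-bu_k^i,
\end{equation}
where $q=e^{-\Delta t/\tau}$, $a=1-q$ and $b=aT_g$. A \emph{reference} $R_k^i$ is any solution of (\ref{DT}) with $p_k^i$ in place of $u_k^i$. In a balanced pool, $R_k^i=T_{set}^i$ is a reference. The normalized error $x_k^i=(T_k^i-R_k^i)/b$ satisfies
\begin{equation}
\label{err}
x_{k+1}^i=z_k^i-u_k^i,\qquad z_k^i=qx_k^i+p_k^i.
\end{equation}

Fix an integer $L\ge0$, called the \emph{preview}, and put
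\begin{equation}
\label{f}
f_k^i(v)=qv+p_k^i+\frac a2.
\end{equation}
At time $k$, room $i$ is \emph{hot} if $z_k^i\ge1$, \emph{cold} if $z_k^i\le0$, and \emph{neutral} otherwise. Each neutral room is given a binary word $w_1\dots w_L$. Start from $v_1=z_k^i$. For $j=1,\dots,L$, let $w_j=1$ if $f_{k+j}^i(v_j)>1$ and $w_j=0$ if $f_{k+j}^i(v_j)<1$, with either value allowed at equality, and set
\begin{equation}
\label{word}
v_{j+1}=f_{k+j}^i(v_j)-w_j.
\end{equation}
Since $f_{k+j}^i$ maps $[0,1]$ into $(0,2)$, all $v_j$ lie in $[0,1]$.

\textbf{Allocation rule.} List the hot rooms by decreasing $z_k^i$, then the neutral rooms in decreasing lexicographic order of their words, and then the cold rooms by decreasing $z_k^i$. Break ties arbitrarily. Serve the first $m_k$ rooms.

The word has a physical meaning. Suppose the room received half a packet now, and afterwards always made the on/off choice that brings it closest to its reference. Its errors would be $v_j-\frac12$, and its switching sequence would be $w_1\dots w_L$. Computing all the words takes $O(NL)$ arithmetic operations per interval.

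We will use the symmetry
\begin{equation}
\label{sym}
(x,p,u,m)\mapsto(-x,\,1-p,\,1-u,\,N-m).
\end{equation}
It preserves (\ref{err}) and (\ref{word}), with $z,v,w$ replaced by $1-z$, $1-v$, $1-w$. It therefore reverses the list and maps runs of the rule to runs of the rule.

\section{Transient Operation of the Rule}
\label{transient}
To bound the errors at a time $K$, we construct thresholds backward from $K$. They depend on bits $\sigma_k\in\{0,1\}$ that are common to all rooms and will be chosen later. Let $h_K^i=1$. For $k<K$, let $h_k^i$ be the point of $[0,1]$ nearest to the solution $v$ of $f_k^i(v)=h_{k+1}^i+\sigma_k$. Since $f_k^i$ is increasing,
\begin{align}
h_k^i>0&\ \Rightarrow\ f_k^i(h_k^i)\le h_{k+1}^i+\sigma_k,\label{clipa}\\
h_k^i<1&\ \Rightarrow\ f_k^i(h_k^i)\ge h_{k+1}^i+\sigma_k.\label{clipb}
\end{align}
The first lemma shows that the list respects these thresholds, whatever the bits are.

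\textbf{Lemma 1.} Let $k\ge0$ and $0\le K-1-k\le L$. In the list at time $k$, every room with $z_k^i>h_{k+1}^i$ precedes every room with $z_k^i<h_{k+1}^i$.

\textit{Proof:} A room of the first kind is not cold, and a room of the second kind is not hot. So only neutral rooms need to be compared. Put $r=K-1-k$ and omit the room index.

For a neutral room of the first kind, $v_1>h_{k+1}$. Suppose that $v_j>h_{k+j}$ for some $j\le r$. Then $h_{k+j}<1$, and (\ref{word}) and (\ref{clipb}) give
\begin{equation}
\label{lex}
v_{j+1}+w_j>h_{k+j+1}+\sigma_{k+j}.
\end{equation}
Both $v_{j+1}$ and $h_{k+j+1}$ lie in $[0,1]$. Hence either $w_j>\sigma_{k+j}$, or $w_j=\sigma_{k+j}$ and $v_{j+1}>h_{k+j+1}$. The second alternative cannot hold for all $j\le r$, because $v_{r+1}\le1=h_K$. Thus $w_1\dots w_r$ is lexicographically strictly larger than $\sigma_{k+1}\dots\sigma_{K-1}$.

For a neutral room of the second kind, $v_1<h_{k+1}$. If $v_j<h_{k+j}$, then $h_{k+j}>0$, and (\ref{clipa}) gives (\ref{lex}) with the inequality reversed. Hence either $w_j<\sigma_{k+j}$, or $w_j=\sigma_{k+j}$ and $v_{j+1}<h_{k+j+1}$. Thus $w_1\dots w_r$ is at most $\sigma_{k+1}\dots\sigma_{K-1}$. The first $r$ letters therefore order the two rooms as claimed. $\blacksquare$

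For $h\in[0,1]$ and real $x$, define the potential
\begin{equation}
\Phi_h(x)=\begin{cases}x&\text{if } x>h\text{ or } h-1\le x\le0,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
With $x^+=\max\{x,0\}$, we have $\Phi_h(x)\le x^+$ and
\begin{align}
x\le h&\ \Rightarrow\ \Phi_h(x)\le0,\label{phia}\\
x\ge h-1&\ \Rightarrow\ \Phi_h(x)\le x.\label{phib}
\end{align}
The second lemma follows the potential of one room through one interval.

\textbf{Lemma 2.} Write $x,z,p,u,h,\sigma$ for the quantities of one room at a time $k<K$, and $h'$ for its threshold at time $k+1$. Assume that
\begin{equation}
\label{cons}
\begin{aligned}
\sigma=0,\ u=1&\ \Rightarrow\ z\ge h',\\
\sigma=1,\ u=0&\ \Rightarrow\ z\le h'.
\end{aligned}
\end{equation}
Then
\begin{equation}
\label{step}
\Phi_{h'}(z-u)+(1-\sigma)(u-p)\le q\,\Phi_h(x).
\end{equation}

\textit{Proof:} Denote the left side by $E$. We first prove two implications.

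(i) \emph{If $z<h'+\sigma$, then $E\le0$.} For $\sigma=0$, (\ref{cons}) forces $u=0$, so $E=\Phi_{h'}(z)-p\le0$ by (\ref{phia}). For $\sigma=1$, we have $z-u\le h'$ for either value of $u$, and (\ref{phia}) applies again.

(ii) \emph{If $z>h'+\sigma-1$, then $E\le qx$.} For $\sigma=0$, we have $z-u\ge h'-1$ for either value of $u$, so $E\le z-p=qx$ by (\ref{phib}). For $\sigma=1$, (\ref{cons}) forces $u=1$, and (\ref{phib}) gives $E\le z-1\le qx$.

If $0<x\le h$, then (\ref{clipa}) gives $z<f_k(h)\le h'+\sigma$. By (i), $E\le0=q\Phi_h(x)$.

If $h-1\le x<0$, then $h<1$. Using $q+a/2<1$ and (\ref{clipb}),
\[
z\ge f_k(h)-q-\frac a2>h'+\sigma-1.
\]
By (ii), $E\le qx=q\Phi_h(x)$.

For every other $x$ we have $\Phi_h(x)=x^+$. At least one of (i) and (ii) always applies, so $E\le qx^+$. $\blacksquare$

The third lemma adds these inequalities over the pool.

\textbf{Lemma 3.} Under the rule, for any initial errors and $0\le n\le\min\{K,L+1\}$,
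\begin{equation}
\label{key}
\sum_{i:\,x_K^i>1}x_K^i\ \le\ q^n\sum_{i=1}^N(x_{K-n}^i)^+.
\end{equation}
The same holds with $-x$ in place of $x$.

\textit{Proof:} Choose the bits in the order $k=K-1,\dots,K-n$. When $\sigma_k$ is chosen, the thresholds $h_{k+1}^i$ are already determined. If every room that is unserved at time $k$ has $z_k^i\le h_{k+1}^i$, let $\sigma_k=1$. Otherwise let $\sigma_k=0$. In that case some unserved room lies strictly above its threshold. All served rooms precede it in the list, so by Lemma 1 none of them lies strictly below its own threshold. In both cases (\ref{cons}) holds for every room.

Sum (\ref{step}) over $i$. Since $\sum_i(u_k^i-p_k^i)=0$,
\begin{equation}
\label{contract}
\sum_i\Phi_{h_{k+1}^i}(x_{k+1}^i)\le q\sum_i\Phi_{h_k^i}(x_k^i).
\end{equation}
Apply this $n$ times. At time $K$ all thresholds equal $1$, so the sum of the potentials is the left side of (\ref{key}). At time $K-n$ use $\Phi_h(x)\le x^+$. The statement for $-x$ follows from (\ref{sym}). $\blacksquare$

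\textbf{Theorem 1.} Apply the rule to any plan and reference.

(a) If $T_0^i=R_0^i$ for all $i$ and $(L+1)\Delta t\ge\tau\ln(N/2)$, then $|T_k^i-R_k^i|\le b$ for all $i$ and all $k\ge0$.

(b) For arbitrary initial temperatures, let $S=\sum_i|T_0^i-R_0^i|/b$. If $(L+1)\Delta t\ge\tau\ln(N+S)$, then $|T_k^i-R_k^i|\le b$ for all $i$ and all $k$ with $Se^{-k\Delta t/\tau}\le1$.

\textit{Proof:} If the right side of (\ref{key}) is at most $1$, the sum on the left is empty, so all $x_K^i\le1$. The same remark applies to $-x$.

(a) By (\ref{err}), $\sum_ix_k^i=0$ for all $k$. We prove $|x_K^i|\le1$ by induction on $K$. For $K\le L+1$, take $n=K$, which makes the right side of (\ref{key}) zero. For $K>L+1$, take $n=L+1$. The errors at time $K-n$ lie in $[-1,1]$ and sum to zero, so their positive parts and their negative parts each sum to at most $N/2$. Finally, $q^{L+1}N/2\le1$ by assumption.

(b) Let $A_k=\sum_i(x_k^i)^+$. For $K\le L+1$, the left side of (\ref{key}) is at most $Sq^K$. This gives the asserted upper bound for such $K$, and also $A_K\le N+S$. For $K>L+1$, assume inductively that $A_k\le N+S$ for all $k<K$. With $n=L+1$, the right side of (\ref{key}) is at most $q^{L+1}(N+S)\le1$. Hence all $x_K^i\le1$ and $A_K\le N$. The lower bound follows from (\ref{sym}). $\blacksquare$

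The same argument applies to weighted rounds. In our notation, Conjecture 4 of \cite{LR} states that for every finite plan and all positive weights $d_k$, some schedule satisfies $|\sum_{l\le k}d_l(p_l^i-u_l^i)|\le\max_l d_l$ for all $i$ and $k$.

\textbf{Corollary.} For a finite plan and positive nondecreasing weights, some schedule satisfies the stronger bound
\begin{equation}
\label{committee}
\Big|\sum_{l\le k}d_l(p_l^i-u_l^i)\Big|\le d_k\quad\text{for all }i,k.
\end{equation}
The conjectured bound holds for all unimodal weights, that is, weights that are first nondecreasing and then nonincreasing.

\textit{Proof:} Suppose first that the weights increase strictly. Let $x_0^i=0$ and $x_{k+1}^i=d_k^{-1}\sum_{l\le k}d_l(p_l^i-u_l^i)$. Then (\ref{err}) holds with $q$ replaced by $q_k=d_{k-1}/d_k$. Extend the plan by zeros, and take $q_k=1/2$ for $k=0$ and beyond the end of the plan. Use $q_k$ and $1-q_k$ in (\ref{f}). The proofs of Lemmas 1--3 never compare the values of $q$ in different intervals, so they remain valid with a product of the $q_k$ in place of $q^n$. Taking $L$ equal to the length of the plan and $n=K$ gives (\ref{committee}). Nondecreasing weights are limits of strictly increasing ones, and there are only finitely many schedules, so (\ref{committee}) holds for them too.

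For unimodal weights, apply (\ref{committee}) to $D_k=\max_{l\le k}d_l$, and put $G_k=\sum_{l\le k}D_l(p_l^i-u_l^i)$. The ratios $r_k=d_k/D_k$ are nonincreasing, with $r_0=1$. Therefore
\[
\sum_{l\le k}d_l(p_l^i-u_l^i)=r_kG_k+\sum_{l<k}(r_l-r_{l+1})G_l
\]
is a convex combination of numbers of modulus at most $\max_ld_l$. $\blacksquare$

\section{Steady State Operation of the Rule}
\label{steady}
We now return to fixed set points and a fixed number of packets. Define
\begin{equation}
\label{star}
\Delta t^\star=\tau\ln\frac{T_g}{T_g-\Delta_0},
\end{equation}
so that $\Delta t<\Delta t^\star$ is equivalent to $b<\Delta_0$. This length does not depend on $N$, on $m$ or on the set points.

\textbf{Theorem 2.} Let the pool be balanced and let $\Delta t<\Delta t^\star$. The rule issues exactly $m$ packets in every interval and has the following properties.

(a) Take $R_k^i=T_{set}^i$, with $S$ and $L$ as in Theorem 1(b). From any initial temperatures, every room is within $b$ of its set point, and hence inside its band, at all times $k$ with $Se^{-k\Delta t/\tau}\le1$.

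(b) Suppose every room starts inside its band, at a distance greater than $b$ from both ends. Take $R_k^i=T_{set}^i+q^k(T_0^i-T_{set}^i)$, with $L$ as in Theorem 1(a). Then every room is inside its band for all $k\ge0$.

(c) Take $R_k^i=T_{set}^i$. At any time $k$, if some allocation of $m$ packets puts all rooms inside their bands at time $k+1$, then the rule's allocation does so.

\textit{Proof:} Part (a) is Theorem 1(b) together with $b<\Delta_0$.

In (b), $R_k^i$ is a reference with $R_0^i=T_0^i$. It is a convex combination of $T_0^i$ and $T_{set}^i$, both of which lie more than $b$ inside the band. Theorem 1(a) gives the claim.

For (c), put $c_1=\Delta_1/b>1$ and $c_2=\Delta_2/b>1$. An allocation succeeds exactly when $-c_2<z_k^i-u_k^i<c_1$ for all $i$. Any successful allocation serves all rooms with $z_k^i\ge c_1$ and no room with $z_k^i\le1-c_2$. So there are at most $m$ rooms of the first kind and at most $N-m$ of the second. The former are hot and begin the list, and the latter are cold and end it. Hence the rule treats all of them as the successful allocation does. Every other room ends inside its band whether or not it is served. $\blacksquare$

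Each temperature is monotone within an interval, so the conclusions of (a) and (b) also hold between decision times.

\textbf{Remark 1.} Theorem 2 of \cite{ZB} requires $\Delta t<\min\{\delta,\gamma\}$ for two constants defined in its lemmas. Take equal set points and the band chosen there, with upper end $T_{max}<T_{out}$ and width $\Delta=\Delta_1+\Delta_2$. The equation defining $\delta$ then reduces to
\begin{equation}
\label{old}
1-e^{-\delta/\tau}=\frac{\Delta}{(m+1)(T_{out}-T_{max})+\Delta}.
\end{equation}
For a fixed set point and band, $\Delta t^\star/\delta$ therefore grows linearly in $N$. Moreover, part (a) covers with one feedback law the three stages treated separately in \cite{ZB}: convergence of the average, entry into the bands, and invariance.

\textbf{Remark 2.} The theorem in \cite{ZB} admits every initial state inside the bands that has the correct average, with no transient. By part (c), our rule retains this invariance whenever it is achievable and $\Delta t<\Delta t^\star$. In general it is achievable only for $\Delta t=O(1/N)$. To see this, let $N=2m\ge4$, $p^i=1/2$ and $\Delta_1=\Delta_2<T_g/2$. Place $m+1$ rooms at $\theta$ above the set point and the others at $\theta\frac{m+1}{m-1}$ below it, where $0<\theta<\Delta_1\frac{m-1}{m+1}$. One warm room is unserved and reaches the deviation $q\theta+aT_g/2\ge\theta+a(T_g/2-\Delta_1)$. Comfort for all such $\theta$ requires
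\[
a\,(T_g/2-\Delta_1)\le\frac{2\Delta_1}{m+1}.
\]
A packet length independent of $N$ thus needs a transient as in (a), or a restriction on the initial state as in (b).

\section{Limits on the Packet Length and the Preview}
\label{limits}
The next theorem shows that $\Delta t^\star$ is the exact threshold over all balanced pools. It also gives a nearly matching bound for generic set points when packets are short, and a lower bound on the preview. The equidistribution argument in part (b) is a classical device for the undiscounted problem, see \cite{T73} and \cite{BCCSY}.

\textbf{Theorem 3.} (a) If $\Delta t>\Delta t^\star$, there is a balanced pool in which every schedule, from any initial temperatures, leaves some room outside its band at every sufficiently large time $k$.

(b) Fix a balanced pool with $N\ge2$ such that $1,p^1,\dots,p^{N-1}$ are linearly independent over the rationals, and fix $\eta>0$. For all sufficiently small $\Delta t$, every schedule, from any initial temperatures, satisfies each of
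\begin{align*}
\max_i\,(T_k^i-T_{set}^i)&>(1-1/N-\eta)\,b,\\
\max_i\,(T_{set}^i-T_k^i)&>(1-1/N-\eta)\,b
\end{align*}
for infinitely many $k$.

(c) Let $N$ be even and $(L+1)\Delta t<\tau\ln(N/4)$. Consider any deterministic scheduling rule that at time $k$ knows the plan only up to time $k+L$. There is a plan, with time-varying totals, for which $T_0=R_0$ and yet $T_k^i-R_k^i>b$ for some $i$ and $k$.

\textit{Proof:} In (a) and (b) we take $R_k^i=T_{set}^i$.

(a) By (\ref{sym}) we may assume $b>\Delta_2$. Choose $N$ so large that $b(1-\frac1{aN})>\Delta_2$, and let $p^i=1/N$, so that $m=1$. By (\ref{err}),
\[
z_k^i\le q^{k+1}x_0^i+\frac1{aN}.
\]
The room served at time $k$ has error $z_k^i-1$ at time $k+1$. This is below $-\Delta_2/b$ for all large $k$.

(b) Let $\rho=\min\{\eta/(3N),1/(3N^2)\}$. By Kronecker's theorem, the nonnegative multiples of $(p^1,\dots,p^{N-1})$ are dense modulo $1$. By compactness there is $J\ge1$ such that the multiples with $0\le j\le J$ come within $\rho$, in each coordinate, of every point of the torus. Take $\Delta t$ so small that $aJN<\rho$.

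Suppose that $x_k^i\le1-1/N-\eta$ for all $i$ and all large $k$. Since $\sum_ix_k^i=q^k\sum_ix_0^i$, we can fix a time $k$ from which on this bound holds together with $|\sum_ix^i|<\rho$. From then on we also have $|x^i|\le N$.

Choose $j\le J$ such that $x_k^i+jp^i$ is within $\rho$ of $-1/N$ modulo $1$ for all $i<N$. The sum of all $N$ numbers $x_k^i+jp^i$ is within $\rho$ of the integer $jm$. Hence $x_k^N+jp^N$ is within $N\rho$ of $-1/N$ modulo $1$. By (\ref{err}),
\[
x_{k+j}^i=x_k^i+jp^i-\sum_{l=k}^{k+j-1}u_l^i-a\sum_{l=k}^{k+j-1}x_l^i,
\]
and the last term has modulus less than $\rho$. So $x_{k+j}^i=n_i-1/N+e_i$, with integers $n_i$ and $|e_i|\le2N\rho<\eta$. The assumed upper bound forces $n_i\le0$. Then
\[
\sum_ix_{k+j}^i\le-1+2N^2\rho\le-\tfrac13<-\rho,
\]
which is a contradiction. The second inequality follows from (\ref{sym}).

(c) Let $p_0^i=1/2$ and $p_k^i=0$ for $1\le k\le L$. The rule leaves a set $U$ of $N/2$ rooms unserved at time $0$, and $U$ does not depend on the plan after time $L$. Let $p_{L+1}^i=1-2/N$ for $i\in U$, and let all remaining entries of the plan be zero. Then $m_{L+1}=N/2-1$, so some room of $U$ is unserved at time $L+1$. Its next error is $q^{L+1}/2+1-2/N$. This exceeds $1$ because $Nq^{L+1}>4$. $\blacksquare$

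\textbf{Remark 3.} For given $N$ and $0<m<N$, the hypothesis of (b) holds for almost every choice of set points. For such a pool, the bound $b$ is optimal up to the factor $1-1/N$ as $\Delta t\to0$. Special pools can do better. If all $p^i=1/2$, two alternating groups have the steady deviation $b/(2+2q)$. The previews in Theorems 1(a) and 3(c) differ by $\tau\ln2$.

\section{Robustness Analysis of the Rule}
\label{robust}
Let room $i$ now have its own time constant $\tau_i\ge\tau$, gain $T_g^i>0$ and outside temperature, and a disturbance with $|\epsilon_k^i|\le\bar\epsilon$:
\begin{equation}
\label{het}
T_{k+1}^i=q_iT_k^i+a_i(T_{out,k}^i+\epsilon_k^i-T_g^iu_k^i).
\end{equation}
Here $q_i=e^{-\Delta t/\tau_i}$ and $a_i=1-q_i$. The reference starts at $R_0^i=T_0^i$ and obeys (\ref{het}) with $p$ in place of $u$ and no disturbance. The operator applies the rule to an \emph{internal} state $x$, computed from (\ref{err}) with $x_0=0$ and the common value $q=e^{-\Delta t/\tau}$.

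\textbf{Theorem 4.} In each of the following two cases,
\begin{equation}
\label{robustbound}
|T_k^i-R_k^i|\le aT_g^i+\bar\epsilon\quad\text{for all }i,k.
\end{equation}

(a) The rule serves exactly $m_k$ rooms at time $k$, and $Nq^{L+1}\le2$.

(b) The rooms have rated powers $P_i>0$ with $q^{L+1}\sum_iP_i\le\min_iP_i$, and the fractions $p_k^i\in[0,1]$ have arbitrary totals. The operator serves rooms in list order, and stops once the load is at least $W_k=\sum_iP_ip_k^i$ or no hot or neutral room remains. In this case the load is always less than $W_k+\max_iP_i$.

\textit{Proof:} We first show that $|x_k^i|\le1$. In case (a) this is Theorem 1(a).

In case (b), the bound on the load follows from the stopping condition. A served room is not cold, so its next error exceeds $-1$. An unserved room has $x_{k+1}^i\ge qx_k^i$. Hence $x_k^i\ge-1$ at all times. For the upper bound, choose the bits as in Lemma 3. The served rooms still form an initial part of the list, so (\ref{cons}) holds. If $\sigma_k=0$, some unserved room has $z_k^i>h_{k+1}^i\ge0$ and is not cold. The load has then reached $W_k$. Thus for either bit,
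\[
(1-\sigma_k)\sum_iP_i(u_k^i-p_k^i)\ge0.
\]
Summing (\ref{step}) with the weights $P_i$ gives, for $n\le\min\{K,L+1\}$,
\[
\sum_{i:\,x_K^i>1}P_ix_K^i\le q^n\sum_iP_i(x_{K-n}^i)^+.
\]
Take $n=\min\{K,L+1\}$. By induction on $K$, the right side is at most $\min_iP_i$, so the sum on the left is empty.

To pass to temperatures, subtract the reference from (\ref{het}):
\[
T_k^i-R_k^i=a_i\sum_{l<k}q_i^{k-1-l}\big[T_g^i(p_l^i-u_l^i)+\epsilon_l^i\big].
\]
The disturbances contribute at most $\bar\epsilon$. Since $p_l^i-u_l^i=x_{l+1}^i-qx_l^i$ and $x_0^i=0$,
\begin{multline}
\label{abel}
\sum_{l<k}q_i^{k-1-l}(p_l^i-u_l^i)\\
=x_k^i+(q_i-q)\sum_{l<k}q_i^{k-1-l}x_l^i.
\end{multline}
The modulus of this expression is at most $1+|q_i-q|/a_i$, which equals $a/a_i$ because $q_i\ge q$. This proves (\ref{robustbound}). $\blacksquare$

\textbf{Remark 4.} With a common gain and $\tau=\min_i\tau_i$, the bound (\ref{robustbound}) is one packet of the fastest room plus $\bar\epsilon$. The plan (\ref{duty}) does not involve the time constants, so the operator needs only a lower bound on them.

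\textbf{Remark 5.} A proportionately fair schedule keeps $|x_k^i|<1$ in (\ref{err}) with $q=1$. Identity (\ref{abel}) then gives the bound $2b$ quoted in the introduction. Such a schedule can indeed exceed $b$. Let $p^i=1/N$. Any schedule that serves each room once in every successive block of $N$ intervals is proportionately fair. If a room is always served first, its temperature error converges to a periodic sequence of mean zero, whose peak is asymptotic to $\frac12(1-1/N)b$ as $a\to0$. Serving it last in the next block raises the error to about $\frac32(1-1/N)b$.

\section{Numerical Comparison}
\label{numbers}
Table \ref{tab} evaluates the formulas for the parameters used in \cite{ZB}: $T_g=40$, $T_{out}=93$, $\tau=20$, $T_{set}^i=73$ and $\Delta_1=\Delta_2=1$, with no disturbance. The entries are computed bounds rather than simulation results. The first row refers to the initial states admitted in \cite{ZB}. The next two rows allow a transient or an initial margin. They remain valid for arbitrary set points in $[53,93]$ with average $73$.

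\begin{table}[htb]
\caption{Packet Lengths and Preview, in the Time Unit of $\tau$}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
$N$ & $100$ & $1000$ & $10000$\\ \hline
$\delta$ from (\ref{old}) & 0.041 & 0.0042 & 0.00042\\ \hline
Length with $2b=\Delta_0$ & 0.252 & 0.252 & 0.252\\ \hline
$\Delta t^\star$ from (\ref{star}) & 0.506 & 0.506 & 0.506\\ \hline
Preview $\tau\ln(N/2)$ & 78.2 & 124.3 & 170.3\\ \hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
\label{end}
In the first-order model, a balanced pool can consume exactly $m$ packets in every interval while each room, after a finite transient, stays within one packet's temperature drop of its set point. The packet length (\ref{star}) is the threshold for comfort over all balanced pools. The same rule follows time-varying plans with a preview logarithmic in $N$, and its bound extends to unequal rooms and bounded disturbances.

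Three questions are not settled here. The first is the exact optimal packet length of an individual pool. The second is whether rooms with different time constants can each be held within their own drop $a_iT_g^i$ under an exact packet count. The third is the conjecture of \cite{LR} for weights that are not unimodal, which arise when the packet length varies over time.

\end{document}
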